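# Tight bounds on black-box reductions from succinct colorability to DQBF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Huang, Lu and Tan reduce succinctly represented problems to *dependency quantified boolean formulas* (DQBF) by storing a solution in the Skolem functions and checking it with one or two copies of the input circuit. We ask how small the truth tables of the Skolem functions can be when the circuit is used in this way, as a black box. For 3-colorability of graphs with $2^n$ vertices, and any polynomial number of copies, the answer is $(\log_2 3\pm o(1))2^n$ bits. No complexity assumption is needed. The bound follows from a new theorem on depth-three circuits: for $k,q\le N^{o(1)}$, writing $k$-colorability of $N$-vertex graphs as a disjunction of $q$-CNFs takes $k^{(1-o(1))N}$ of them, so trying all colorings is essentially optimal. We also find the black-box optimum for Hamiltonian cycle, for set packing in a range of parameters, and for subset-sum up to a logarithmic factor.

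## I. Introduction

Satisfiability of DQBF is NEXP-complete [2], so a DQBF solver can in principle be applied to any problem in NEXP. Chen, Huang, Lu and Tan [1] made this concrete for *succinct* problems, whose instances are described by circuits [3], [4]. They gave explicit reductions from 3-colorability, Hamiltonian cycle, set packing and subset-sum, among others. Each of these four is *black-box*: it inserts copies of the input circuit, which we refer to as *calls*, into a formula that does not otherwise depend on the circuit.

A natural cost of such a reduction is its *table size*, the total number of bits in the truth tables of the Skolem functions. This is the number of propositional variables in the expansion of the DQBF [5]. Many calls can lower this cost. For subset-sum, as we will see, they lower it by any polynomial factor. Can they also certify that a graph is 3-colorable with much less than a coloring?

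We show that they cannot, and we determine how far each of the four reductions can be improved. The following table gives the table sizes of black-box reductions with at most $q$ calls, where $2\le q\le n^{O(1)}$.

| Succinct problem | In [1] | Least possible |
|---|---|---|
| 3-colorability, $2^n$ vertices | $4\cdot 2^n$ | $(\log 3\pm o(1))\,2^n$ |
| Hamiltonian cycle, $2^n$ vertices | $2n2^n$ | $(1\pm o(1))\,n2^n$ |
| Packing $k$ of $2^n$ sets, $2^m$ elements | $2kn2^m$ | $(1\pm o(1))\,kn$ |
| Subset-sum, $2^n$ numbers of $2^n$ bits | $10\cdot 4^n$ | $\Omega(4^n/q)$ and $O(4^n(\log q)/q)$ |

In the third row $k$ is a power of 2 with $k\to\infty$ and $\log k=o(n)$. The upper bounds are polynomial time reductions. The lower bounds allow unlimited time and any number of universal variables. They do not apply to reductions that analyze the gates of the input circuit.

The first row is our main result, and its proof is of interest apart from DQBF. We show that, for $k\le N^{o(1)}$, OR-AND-OR circuits of bottom fan-in $N^{o(1)}$ need top fan-in $k^{(1-o(1))N}$ to decide $k$-colorability of $N$-vertex graphs. This holds even for $k=2$, and even though algorithms decide $k$-colorability in time $2^NN^{O(1)}$ for every $k$ [7].

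The papers that followed [1] showed that three existential variables suffice for NEXP-hardness [5] and studied restricted matrices [6]. We know of no earlier lower bound on the table size of these reductions. The passage from oracles to constant-depth circuits is classical [8], and the link between depth-three circuits and CNF encodings is developed in [9]. The usual tool for bottom fan-in $q$ is the coding lemma of Paturi, Pudlák and Zane [10], which loses a factor $q$ in the exponent. The closest result on colorability that we know concerns a different model, distributed certification. There Bousquet, Feuilloley and Zeitoun [11] prove that $\lceil\log k\rceil$ bits per vertex are needed in anonymous networks with verification radius 1, and $\Omega((\log k)/d)$ bits with radius $d$. Our leading term does not decay as the verifier sees more.

We use several known ideas. A CNF is fooled by a *limit* of accepted inputs, as in [12], and shattering was applied to depth-three circuits in [13]. Fixing a small set of variables so that the others are spread out comes from [14], [15]. Our use of Janson's inequality is in the spirit of [16]. The upper bounds use the simplest batch code [17]. The new step is to combine these on very sparse random graphs, where the fixed edges are too few to identify the coloring.

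Sect. II sets up the model. Sect. III treats colorability, and Sect. IV the other three problems. Two standard lemmas are proved in the appendix.

## II. Preliminaries

We write $\Sigma=\{0,1\}$ and $[k]=\{0,\dots,k-1\}$, and identify bit strings with the numbers they represent. Logarithms are binary. A DQBF has the form
$$\Psi:=\forall\bar x\ \exists y_1(\bar z_1)\cdots\exists y_m(\bar z_m)\ \psi,$$
where each $\bar z_i$ consists of variables from $\bar x$ and the *matrix* $\psi$ is a circuit. It is satisfiable if there are *Skolem functions* $s_i:\Sigma^{|\bar z_i|}\to\Sigma$ such that $\psi$ holds for all $\bar x$ when $y_i=s_i(\bar z_i)$. Its *table size* is $\sum_i2^{|\bar z_i|}$. The matrix can be put in DNF without changing the table size [1, Prop. 1].

A circuit $C(\bar u,\bar v)$ with $|\bar u|=|\bar v|=n$ describes the graph on $\Sigma^n$ whose adjacency matrix is the truth table of $C$. In general, once the numbers of input gates and any numerical parameters are fixed, a succinct problem is a boolean function $f$ of the truth tables of its input circuits.

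**Definition 1.** An *encoding* of $f$ is a DQBF $\Psi$ whose matrix may contain gates, its *calls*, labelled with the names of the input circuits. For every choice of input circuits, substituting them for the calls must give a satisfiable DQBF exactly when $f$ is true. A reduction is *black-box* if it outputs the result of such a substitution.

A *$q$-CNF* is a CNF with at most $q$ literals per clause. A *$q$-cover* of $f$ is a set of $q$-CNFs whose disjunction is $f$. Fixing, negating or identifying variables turns a $q$-cover into a $q$-cover of the resulting function. We identify an assignment with its set of true variables.

**Proposition 1.** *If $f$ has an encoding with at most $q$ calls and table size $\tau$, then it has a $q$-cover of size at most $2^\tau$.*

*Proof.* Fix the Skolem functions and the values of the universal variables, and evaluate the calls in topological order. The argument of each call is determined by the earlier answers. So the matrix is computed by a decision tree of depth at most $q$ that queries the truth tables. Each rejecting branch is excluded by a clause with at most $q$ literals.

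Collect these clauses over all values of the universal variables. The resulting $q$-CNF holds exactly when the chosen Skolem functions satisfy $\Psi$. There are $2^\tau$ choices. ∎

The reduction could also be allowed to evaluate the circuits at $q$ points before choosing its formula. Recording the answers in unit clauses gives a cover of size $2^{\tau+q}$, so our lower bounds would drop by at most $q$.

A family of maps $V\to[k]$ *shatters* $X\subseteq V$ if there are two-element sets $L_v\subseteq[k]$, for $v\in X$, such that every map in $\prod_{v\in X}L_v$ extends to a member of the family.

**Lemma 1** ([18], [19]). *If $|V|=N$, a family that shatters no set of size $d$ has at most $\sum_{i<d}\binom Ni\binom k2^i$ members.*

Let $T$ be a tree on $\{1,\dots,r\}$, where $r\ge2$, and let $U_1,\dots,U_r$ be disjoint sets. The *blow-up* $T[U_1,\dots,U_r]$ is the set of all pairs that join $U_i$ to $U_j$ for an edge $ij$ of $T$. For $\bar v\in\prod_iU_i$, we write $T(\bar v)=\{v_iv_j: ij\in T\}$. The next lemma is an instance of Janson's inequality.

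**Lemma 2.** *Let each $U_i$ have size $u$, let $\mathcal B\subseteq\prod_iU_i$ have size $\beta u^r>0$, and let $r/u\le p\le1$. Keep each pair of the blow-up independently with probability $p$. The probability that no $T(\bar v)$ with $\bar v\in\mathcal B$ is kept entirely is at most $\exp(-\beta u^2p/(4r))$.*

## III. The table size of succinct colorability

Let $\mathrm{COL}_{k,N}$ be the function of $\binom N2$ edge variables that is true on the $k$-colorable graphs.

**Theorem 1.** *Let $k,N\ge2$ and $q\ge1$, and put $\lambda=k^2q\log N$ and $\delta=\log\lambda/\log N$. Every $q$-cover of $\mathrm{COL}_{k,N}$ has size at least $k^{(1-30\delta)N}$.*

We first prove this, and then give a reduction that matches it.

### A. The lower bound: Cores and odd cycles

Suppose a CNF accepts graphs that are colored in many different ways. We look for a long odd cycle whose vertices are confined to two colors, such that deleting any one edge gives an accepted graph. No short clause can reject that cycle. The obstacle is that the CNF may demand the presence of edges, and different edges for different colorings. We will gather these demands into a small *core*.

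We may assume $\delta<1/30$. Since $\lambda\ge4$, this gives $\log N>60$ and $\lambda>60k^2q$. Let $\ell$ be the least odd integer greater than $q$, so that $3\le\ell\le3q$. Put
$$h=\lceil N/\lambda^2\rceil,\qquad u=\lceil N/\lambda^3\rceil,\qquad p=\lambda^9/N,\qquad d=k^2\ell h.$$
Then
$$k^2\ell\le\lambda,\qquad \frac uh\le\frac2\lambda,\qquad p\lambda\le N^{-1/2},\qquad \frac N{\lambda^2}\le d\le\frac N{\log N}.\tag{1}$$

*The hard instances.* Choose disjoint sets $A_0,\dots,A_{k-1}$ of $\ell h$ vertices each, and call these vertices *anchors*. Fix the variables between anchors so that they form the complete $k$-partite graph with these parts. Let $E$ be the set of remaining pairs. From now on, a graph is a subset of $E$.

Let $\Gamma$ be the set of maps from the vertices to $[k]$ that take the value $j$ on $A_j$, for every $j$. By (1),
$$|\Gamma|\ge k^{N-d}\ge k^{(1-\delta)N}.\tag{2}$$
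For $c\in\Gamma$, let $E_c$ be the set of pairs in $E$ whose ends get different colors. The anchors have only one proper coloring, up to renaming colors. So a graph, together with the fixed edges, is $k$-colorable iff it lies in some $E_c$. We then call it *colorable*.

Let $G_c$ be the random graph that contains each pair of $E_c$ independently with probability $p$. Fix a member $F$ of the cover, viewed as a $q$-CNF over $E$. All its solutions are colorable. For $S\subseteq E_c$, define
$$\pi(c,S)=\Pr[S\cup G_c\models F],\qquad \pi(c)=\pi(c,\emptyset).$$
Our goal is to bound $\sum_c\pi(c)$.

*Cores.* Call $c$ *heavy* if $\pi(c)\ge k^{-N}$. For each heavy $c$, choose a set $S\subseteq E_c$ that maximizes $(p\lambda)^{|S|}\pi(c,S)$, and call it the *core* of $c$. It has the following properties.

- **(C1)** $\pi(c)\le(p\lambda)^{|S|}$, and hence $|S|\le s:=2N\log k/\log N$.
- **(C2)** $\pi(c,S)\ge k^{-N}$.
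- **(C3)** $\Pr[e\in G_c\mid S\cup G_c\models F]\le1/\lambda$ for every $e\in E\setminus S$.

Comparing $S$ with $\emptyset$ gives $\pi(c)\le(p\lambda)^{|S|}\pi(c,S)$. With $p\lambda\le N^{-1/2}$, this yields (C1) and (C2). The probability in (C3) is zero if $e\notin E_c$. Otherwise it equals $p\,\pi(c,S\cup\{e\})/\pi(c,S)$, and the bound follows by comparing $S$ with $S\cup\{e\}$.

The next lemma says that the core meets the demands of most trees. It matters that one core works for all blow-ups, because the blow-up will be chosen after the cores.

**Lemma 3.** *Let $c$ be heavy, with core $S$. Let $T$ be a tree on $r$ vertices, where $2\le r\le\lambda$. Let $V_1,\dots,V_r$ be disjoint sets of $h$ vertices with $T[V_1,\dots,V_r]\subseteq E_c$. For uniformly random $\bar v\in\prod_iV_i$,*
$$\Pr[S\cup T(\bar v)\not\models F]<1/\ell.$$

*Proof.* Call $\bar v$ *bad* if $S\cup T(\bar v)\not\models F$, and suppose that at least a $1/\ell$ fraction of the tuples are bad. For each bad $\bar v$, fix a falsified clause and let $P(\bar v)$ be the set of pairs that occur positively in it. This set has size at most $q$ and is disjoint from $S\cup T(\bar v)$. Every graph that contains $S\cup T(\bar v)$ and misses $P(\bar v)$ falsifies the same clause.

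Choose uniformly random subsets $U_i\subseteq V_i$ of size $u$, independently of each other and of $G_c$. Put $R=T[U_1,\dots,U_r]$ and
$$\mathcal B=\Big\{\bar v\in\prod_iU_i:\ \bar v\text{ is bad and }P(\bar v)\cap(R\cup G_c)=\emptyset\Big\},\qquad\beta=|\mathcal B|/u^r.$$
Let $\mathcal E$ be the event that $S\cup G_c\models F$ and $\beta\ge1/\lambda$. We estimate its probability in two ways.

First condition on $S\cup G_c\models F$, and pick $\bar v$ uniformly from $\prod_iU_i$. Then $\bar v$ is uniform in $\prod_iV_i$ and independent of $G_c$. Fix a bad value of $\bar v$ and a pair $e\in P(\bar v)$.

- By (C3), $e\in G_c$ with probability at most $1/\lambda$.
- The pair $e$ can lie in $R$ only if it joins $V_i$ to $V_j$ for an edge $ij$ of $T$. Since $e\notin T(\bar v)$, one of its ends, say the one in $V_i$, is not an entry of $\bar v$. That end lies in $U_i$ with probability $(u-1)/(h-1)\le2/\lambda$.

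So a bad $\bar v$ lies in $\mathcal B$ with probability at least $1-3q/\lambda\ge1/2$. The conditional expectation of $\beta$ is therefore at least $1/(2\ell)\ge2/\lambda$. As $\beta\le1$, we have $\beta\ge1/\lambda$ with conditional probability at least $1/\lambda$. By (C2),
$$\Pr[\mathcal E]\ge k^{-N}/\lambda.\tag{3}$$

Now drop the conditioning, and reveal the sets $U_i$ and the graph $G_c\setminus R$. These determine $\mathcal B$. Since $R\subseteq E_c$, each pair of $R$ still lies in $G_c$ independently with probability $p$. If $G_c$ contains $T(\bar v)$ for some $\bar v\in\mathcal B$, then $S\cup G_c$ falsifies the clause of $\bar v$. We have $up\ge\lambda^6\ge r$ and $u^2p\ge\lambda^3N$. Applying Lemma 2 whenever $\beta\ge1/\lambda$ gives
$$\Pr[\mathcal E]\le\exp\big(-u^2p/(4\lambda^2)\big)\le\exp(-\lambda N/4).$$
Since $\lambda>60k^2$, this contradicts (3). ∎

**Lemma 4.** *Each set $S$ is the core of at most $k^{3\delta N}$ heavy colorings.*

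*Proof.* Suppose the heavy colorings with core $S$ shatter a set of size $d$. This set contains no anchors. Since $d=k^2\ell h$, some $\ell h$ of its vertices have the same two-element set $\{a,b\}$. Split them into sets $V_1,\dots,V_\ell$ of size $h$. For each color $t\notin\{a,b\}$, split $A_t$ into sets $A_{t,1},\dots,A_{t,\ell}$ of size $h$.

Choose $v_i\in V_i$ and $w_{t,i}\in A_{t,i}$ uniformly and independently. Let $H$ consist of the cycle edges $e_i=v_iv_{i+1}$, with indices modulo $\ell$, and all the edges $v_iw_{t,i}$. The latter confine the odd cycle to the colors $a$ and $b$. So $S\cup H$ is never colorable.

Fix $i$. By shattering, some heavy coloring $c_i$ with core $S$ is constant on each $V_j$ and alternates between $a$ and $b$ along $V_{i+1},\dots,V_\ell,V_1,\dots,V_i$. The graph $H\setminus\{e_i\}$ is a uniformly random copy of a tree on $(k-1)\ell\le\lambda$ vertices, in a blow-up contained in $E_{c_i}$. By Lemma 3, $S\cup(H\setminus\{e_i\})$ falsifies $F$ with probability less than $1/\ell$.

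Hence there is an $H$ for which all $\ell$ graphs $S\cup(H\setminus\{e_i\})$ satisfy $F$. A clause of $F$ has at most $q<\ell$ variables, so it omits some $e_i$. It then has the same value on $S\cup H$ as on $S\cup(H\setminus\{e_i\})$. Thus $S\cup H\models F$, although this graph is not colorable.

So no set of size $d$ is shattered. By Lemma 1 and (1), the number of these colorings is at most
$$k^{2d}(\mathrm eN/d)^d\le(\mathrm ek^2\lambda^2)^d\le\lambda^{3N/\log N}\le k^{3\delta N}.\qquad∎$$

*Proof of Theorem 1.* The colorings that are not heavy contribute at most 1 to $\sum_c\pi(c)$. Group the heavy ones by their cores. By (C1) and Lemma 4,
$$\sum_{c\in\Gamma}\pi(c)\le1+k^{3\delta N}\sum_{|S|\le s}(p\lambda)^{|S|}\le1+k^{3\delta N}\sum_{j\le s}\frac{x^j}{j!},$$
where $x=N^2p\lambda=\lambda^{10}N$. This is where sparseness is used: $x$ exceeds $s$ only by a power of $\lambda$. Since $s\le x$ and $\mathrm ex/s\le\lambda^{11}$,
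$$\sum_{j\le s}\frac{x^j}{j!}\le\Big(\frac xs\Big)^s\sum_{j\ge0}\frac{s^j}{j!}=\Big(\frac{\mathrm ex}s\Big)^s\le\lambda^{11s}=k^{22\delta N}.$$
So $\sum_c\pi(c)\le1+k^{25\delta N}\le k^{26\delta N}$, for every member $F$ of the cover.

On the other hand, $G_c$ is always colorable and so always satisfies some member. For each $c$, the values $\pi(c)$ therefore sum to at least 1 over the cover. By (2), the cover has at least $k^{(1-27\delta)N}$ members. ∎

**Remark 1.** Theorem 1 cannot be proved by counting edge-maximal instances. For $k=3$, one 6-CNF accepts all of them and accepts only 3-colorable graphs. It forbids $K_4$ and any three vertices that span exactly one edge.

The analogue of the theorem also fails for a close relative of coloring. A graph has a homomorphism to the 5-cycle iff it splits into independent sets $X,Y,Z$ such that no edge between $X$ and $Y$ has both ends adjacent to $Z$. Given a homomorphism, take the preimages of $\{0,2\}$, $\{1,3\}$ and $\{4\}$. Conversely, send $Z$ to 4, its neighbors in $X$ and $Y$ to 0 and 3, and the rest of $X$ and $Y$ to 2 and 1. So this problem has a 3-cover of size $3^N$, far below $5^N$.

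### B. The upper bound: Storing the certificate once

The general method of [1], *succinct projection*, describes a certificate $g$ by a circuit that tests it at two points. We allow the circuit an extra universal argument. Say that $g:\Sigma^n\to[\kappa]$ *agrees* with $D(\bar x_1,\bar y_1,\bar x_2,\bar y_2,\bar w)$ if
$$D(\bar a_1,g(\bar a_1),\bar a_2,g(\bar a_2),\bar c)=1\quad\text{for all }\bar a_1,\bar a_2,\bar c.$$
The DQBF of [1] stores $g$ twice, so that it can read two values at once. A small parity table can replace the second copy.

**Theorem 2.** *Given $D$, with $n\ge4$ and $\kappa\ge2$, one can construct in polynomial time a DQBF that is satisfiable iff some $g:\Sigma^n\to[\kappa]$ agrees with $D$. Its matrix contains one copy of $D$, and its table size is $(1+O(1/n))\,2^n\log\kappa$.*

*Proof.* Put $b=\lfloor\log n\rfloor$, $B=2^b$ and $\omega=\lceil B\log\kappa\rceil$. Write each point of $\Sigma^n$ as $(j,i,e)$, with $j,e\in[B]$ and $i\in\Sigma^{n-2b}$. For $Y\in\Sigma^\omega$, let $\mathrm{dig}_e(Y)=\lfloor Y/\kappa^e\rfloor\bmod\kappa$. Every sequence of $B$ digits arises from some $Y$.

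> **Algorithm 1: From $D$ to a DQBF**
>
> 1. Take universal variables $\bar x_1=(j_1,i_1,e_1)$, $\bar x_2=(j_2,i_2,e_2)$ and $\bar w$, and universal vectors $\bar u_0,\dots,\bar u_B$ of length $n-2b$.
> 2. For $0\le j\le B$, take a vector $Y_j$ of $\omega$ existential variables that depend on $\bar u_j$.
> 3. Let the subcircuit $Z$ compute $Y_{j_2}$ if $j_2\ne j_1$, and $\bigoplus_{j\ne j_1}Y_j$ otherwise. Here $j$ ranges over $0,\dots,B$.
> 4. Output the DQBF whose matrix is the conjunction of
> $$\bar u_0=\dots=\bar u_B\ \to\ Y_0\oplus\dots\oplus Y_B=0^\omega,$$
> $$\Big(\bar u_{j_1}=i_1\wedge\bigwedge_{j\ne j_1}\bar u_j=i_2\Big)\to D\big(\bar x_1,\mathrm{dig}_{e_1}(Y_{j_1}),\bar x_2,\mathrm{dig}_{e_2}(Z),\bar w\big).$$

Let $s_j$ be the vector of Skolem functions for $Y_j$, and define $g(j,i,e)=\mathrm{dig}_e(s_j(i))$. Every $g$ arises from some $s_0,\dots,s_{B-1}$. The first conjunct says exactly that $s_B=s_0\oplus\dots\oplus s_{B-1}$. Given this, the premise of the second conjunct forces $Y_{j_1}=s_{j_1}(i_1)$ and $Z=s_{j_2}(i_2)$. So the second conjunct says exactly that $g$ agrees with $D$.

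The table size is
$$(B+1)\,\omega\,2^{n-2b}\le(1+1/B)(\log\kappa+1/B)\,2^n,$$
and $B>n/2$. ∎

**Corollary 1.** *Fix $k\ge2$, and let $1\le q\le n^{O(1)}$. The least table size of an encoding of succinct $k$-colorability with at most $q$ calls is $(1\pm O(\frac{\log n}{n}))\,2^n\log k$. A polynomial time reduction with one call attains this bound.*

*Proof.* For the lower bound, restrict $C$ to undirected graphs without loops, and apply Proposition 1 and Theorem 1 with $N=2^n$. For the upper bound, apply Theorem 2 with $\kappa=k$ to the circuit $C(\bar x_1,\bar x_2)\to\bar y_1\ne\bar y_2$. ∎

**Remark 2.** Theorem 1 also applies to SAT encodings. Consider a CNF over the edge variables and $\tau$ auxiliary variables that can be satisfied exactly for the $k$-colorable graphs. If $k\le N^{o(1)}$ and each clause contains at most $N^{o(1)}$ edge variables, then $\tau\ge(1-o(1))N\log k$.

## IV. The other concrete reductions

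The remaining lower bounds follow from Proposition 1 by standard counting. Throughout, $N=2^n$ and $2\le q\le n^{O(1)}$, and $\tau$ is the table size of an encoding with at most $q$ calls. We start with a well-known branching argument.

**Lemma 5.** *If $f$ has $M$ inclusion-minimal solutions of size $t$, then every $q$-cover of $f$ has size at least $M/q^t$.*

*Proof.* Let $X$ be such a solution, and let $F$ be a member of the cover that accepts it. Start from $Y=\emptyset$. While $Y\subsetneq X$, the set $Y$ falsifies $F$, and we take the first falsified clause. Its negated variables all lie in $Y$, so one of its at most $q$ positive variables lies in $X\setminus Y$. Add that variable to $Y$. Thus $X$ is determined by $F$ and by $t$ choices, each among at most $q$ options. ∎

*Succinct Hamiltonian cycle.* The $(N-1)!$ directed Hamiltonian cycles are minimal solutions of size $N$. Hence
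$$\tau\ge\log((N-1)!)-N\log q=(n-\log q-O(1))\,2^n.$$
The circuit given in [1] is
$$(\bar x_1\ne\bar x_2\to\bar y_1\ne\bar y_2)\wedge(\bar x_2\equiv\bar x_1+1\ (\mathrm{mod}\ N)\to C(\bar y_1,\bar y_2)).$$
Theorem 2, with $\kappa=N$, turns it into an encoding of table size $(n+O(1))2^n$.

*Succinct set packing.* Here $C(\bar a,\bar b)=1$ means that the element $\bar a\in\Sigma^m$ lies in the set named $\bar b\in\Sigma^n$. We ask for $k$ distinct names whose sets are pairwise disjoint. Let $k$ be a power of 2 with $16\le k\le N$.

Restrict to instances in which only the element $0^m$ may belong to a set. A packing then exists iff at least $k-1$ sets are empty. After negating the variables, Lemma 5 gives
$$\tau\ge\log\binom N{k-1}-(k-1)\log q\ge(k-1)(n-\log k-\log q).$$

For the upper bound, let $g:\Sigma^{\log k}\to[N]$ list the names. In [1] the element is an argument of $g$. We make it the extra argument $\bar w$ instead, and apply Theorem 2 to
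$$\bar x_1\ne\bar x_2\ \to\ \big(\bar y_1\ne\bar y_2\wedge\neg(C(\bar w,\bar y_1)\wedge C(\bar w,\bar y_2))\big).$$
This gives table size $(1+O(1/\log k))kn$. The two bounds match when $k\to\infty$ and $\log k=o(n)$.

*Succinct subset-sum.* The numbers $s_0,\dots,s_{N-1}$ and the target $t$ have $N$ bits each. Bit $a$ of $s_i$ is $C_1(a,i)$, and bit $a$ of $t$ is $C_2(a)$. We ask for a set $X\subseteq[N]$ with $\sum_{i\in X}s_i=t$. Assume that $n$ is large.

Put $L=N-n-1$, and restrict to the instances
$$s_i=2^L+r_i\quad(0\le r_i<2^{L-n}),\qquad t=N2^L+t'\quad(0\le t'<2^L).$$
Since $\sum_ir_i<2^L$, every proper subset has sum less than $t$. So the answer is yes iff $\sum_ir_i=t'$. There are $M=N(L-n)+L$ free bits and $2^{M-L}$ solutions. Each solution is *isolated*, meaning that flipping any one bit gives a non-solution. A $q$-CNF on $M$ variables has at most $2^{M-M/q}$ isolated solutions [10]. Hence
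$$\tau\ge M/q-L=(1-o(1))\,4^n/q.$$

For the upper bound, let $b$ be the largest power of 2 below $q$, and let $B$ be the least power of 2 with $B\ge n$. Divide $[N]$ into $J=N/(bB)$ groups, each made of $B$ blocks of $b$ indices. With $a$ a bit position and $j$ a group, we use the following existential variables.

- There are $bB$ bits that depend on $j$. They describe $X$ within group $j$.
- There are $B$ counters with values in $\{0,\dots,b\}$, one per block, that depend on $(a,j)$.
- There are a running total $P(a,j)$ and a carry $\gamma(a)$, of $n+1$ bits each. Both are stored twice, on separate universal variables, and the copies must agree on equal arguments.

The matrix states three further conditions.

1. For a universally chosen block of group $j$, its counter equals the number of $i\in X$ in that block with $C_1(a,i)=1$.
2. $P(a,j)$ equals $P(a,j-1)$ plus the sum of the counters at $(a,j)$, where $P(a,-1)=0$.
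3. $P(a,J-1)+\gamma(a)=C_2(a)+2\gamma(a+1)$, where $\gamma(0)=\gamma(N)=0$.

This takes $b+1\le q$ calls. Conditions 1 and 2 make $P(a,J-1)$ the number of $i\in X$ such that bit $a$ of $s_i$ is set. Multiplying condition 3 by $2^a$ and summing over $a$ then gives $\sum_{i\in X}s_i=t$. Conversely, for a solution $X$, the true totals and carries are at most $N$ and satisfy all three conditions. The table size is
$$O(N+NJB\log q+NJn+Nn)=O(4^n(\log q)/q).$$

## References

[1] F.-H. Chen, S.-C. Huang, Y.-C. Lu, and T. Tan, "Reducing NEXP-complete problems to DQBF," in *FMCAD*, 2022. arXiv:2208.06014.

[2] G. Peterson and J. Reif, "Multiple-person alternation," in *FOCS*, 1979.

[3] H. Galperin and A. Wigderson, "Succinct representations of graphs," *Inf. Control*, vol. 56, 1983.

[4] C. Papadimitriou and M. Yannakakis, "A note on succinct representations of graphs," *Inf. Control*, vol. 71, 1986.

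[5] L.-H. Fung and T. Tan, "On the complexity of $k$-DQBF," in *SAT*, 2023.

[6] C. Cheng, L.-H. Fung, J.-H. R. Jiang, F. Slivovsky, and T. Tan, "Fine-grained complexity analysis of dependency quantified Boolean formulas," in *SAT*, 2025.

[7] A. Björklund, T. Husfeldt, and M. Koivisto, "Set partitioning via inclusion-exclusion," *SIAM J. Comput.*, vol. 39, 2009.

[8] M. Furst, J. Saxe, and M. Sipser, "Parity, circuits, and the polynomial-time hierarchy," *Math. Systems Theory*, vol. 17, 1984.

[9] G. Emdin, A. Kulikov, I. Mihajlin, and N. Slezkin, "CNF encodings of parity," arXiv:2203.01082, 2022.

[10] R. Paturi, P. Pudlák, and F. Zane, "Satisfiability coding lemma," *Chicago J. Theor. Comput. Sci.*, 1999.

[11] N. Bousquet, L. Feuilloley, and S. Zeitoun, "Local certification of local properties: tight bounds, trade-offs and new parameters," in *STACS*, 2024. arXiv:2312.13702.

[12] J. Håstad, S. Jukna, and P. Pudlák, "Top-down lower bounds for depth-three circuits," *Comput. Complexity*, vol. 5, 1995.

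[13] R. Paturi, M. Saks, and F. Zane, "Exponential lower bounds for depth three Boolean circuits," *Comput. Complexity*, vol. 9, 2000.

[14] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman, "Rectangles are nonnegative juntas," *SIAM J. Comput.*, vol. 45, 2016.

[15] R. Alweiss, S. Lovett, K. Wu, and J. Zhang, "Improved bounds for the sunflower lemma," *Ann. of Math.*, vol. 194, 2021.

[16] B. Rossman, "The monotone complexity of $k$-clique on random graphs," *SIAM J. Comput.*, vol. 43, 2014.

[17] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, "Batch codes and their applications," in *STOC*, 2004.

[18] B. K. Natarajan, "On learning sets and functions," *Machine Learning*, vol. 4, 1989.

[19] D. Haussler and P. Long, "A generalization of Sauer's lemma," *J. Combin. Theory Ser. A*, vol. 71, 1995.

[20] S. Janson, T. Łuczak, and A. Ruciński, *Random Graphs*. Wiley, 2000.

## Appendix

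### A. Proof of Lemma 1

We use induction on $N$. The cases $N=0$ and $d=0$ are immediate. Otherwise fix $v\in V$, and let $\mathcal F'$ consist of the restrictions to $V\setminus\{v\}$ of the members of the family $\mathcal F$. For $a<b$, let $\mathcal F_{ab}$ consist of the restrictions that extend to $\mathcal F$ both by $v\mapsto a$ and by $v\mapsto b$.

A restriction with $j$ extensions lies in $\binom j2$ of the families $\mathcal F_{ab}$, and $j\le1+\binom j2$. So $|\mathcal F|\le|\mathcal F'|+\sum_{a<b}|\mathcal F_{ab}|$. The family $\mathcal F'$ shatters no set of size $d$, and no $\mathcal F_{ab}$ shatters a set of size $d-1$. The induction hypothesis and Pascal's rule give the bound. ∎

### B. Proof of Lemma 2

Janson's inequality [20, Thm. 2.14] states the following. Keep the elements of a finite set independently with probability $p$, and let $(W_\alpha)$ be a family of nonempty subsets. Put
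$$\mu=\sum_\alpha p^{|W_\alpha|},\qquad\Delta=\sum_{W_\alpha\cap W_{\alpha'}\ne\emptyset}p^{|W_\alpha\cup W_{\alpha'}|},$$
where the second sum is over ordered pairs and includes $\alpha=\alpha'$. Then the probability that no $W_\alpha$ is kept entirely is at most $\exp(-\mu^2/(2\Delta))$.

We apply this to the sets $T(\bar v)$ with $\bar v\in\mathcal B$, so that $\mu=\beta u(up)^{r-1}$. The common pairs of $T(\bar v)$ and $T(\bar v')$ correspond to the set $J$ of edges of $T$ on both of whose ends $\bar v$ and $\bar v'$ agree. A nonempty $J$ touches at least $|J|+1$ vertices. Given $\bar v$ and $J$, there are thus at most $u^{r-1-|J|}$ choices of $\bar v'$. Hence
$$\Delta\le|\mathcal B|\sum_{J\ne\emptyset}u^{r-1-|J|}p^{2(r-1)-|J|}=\mu(up)^{r-1}\Big(\big(1+\tfrac1{up}\big)^{r-1}-1\Big)\le\mu(up)^{r-1}\,\frac{2r}{up}.$$
The last step uses $up\ge r$ and $\mathrm e^z-1\le2z$ for $0\le z\le1$. It follows that $\mu^2/(2\Delta)\ge\beta u^2p/(4r)$. ∎
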